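# k-NN Kernel Forecasts for α-Mixing Curves with a Gaussian Marginal Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the functional k-NN kernel estimate at the next covariate $X_{n+1}$ of an α-mixing series. The covariates have a Gaussian marginal law in a Hilbert space, the regression function is continuous, the errors have bounded conditional moments, and the kernel is monotone and of box type. If $\alpha(j)=\mathcal O(\exp(-c\log^2j))$ for some $c>0$, the forecast is consistent in probability for every non-degenerate covariance, provided that $k/n\to0$ and $\log k/\sqrt{\log n}\to\infty$. For $k=n^{o(1)}$ this mixing rate is exact: if $c$ is replaced by any sequence tending to zero, the forecast can fail although the estimate is consistent at every fixed curve. If $k\sim n^\gamma$ and the eigenvalues decay regularly, as for fractional Brownian motion, arithmetic mixing of order $b>\max\{1,1/\gamma-1\}$ suffices.

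## 1 Introduction

Müller and Dippon [18] treat the functional k-NN kernel estimate for α-mixing data at a fixed curve $x$. In their applications, such as the prediction of electricity consumption, the estimate is evaluated at the latest curve $X_{n+1}$, which depends on the sample. We ask how much mixing this step costs when each curve is Gaussian. Only the marginal law is assumed to be Gaussian, not the process.

Results at a fixed point are available for independent data (Burba et al. [6]) and for several kinds of dependence (Ferraty and Vieu [11], Lian [16], Bouka [3]). The recent analysis of neighbour radii by Gao et al. [12] also fixes the query. Kudraszow and Vieu [15] and Ling et al. [17] obtain uniform results, under entropy and uniform small ball conditions on a fixed set of curves. We impose no such conditions.

Under β-mixing, Berbee's coupling [1] would make $X_{n+1}$ independent of the distant past. However, even the simplest autoregression with Brownian innovations is not β-mixing (Section 6). The coupling lemma of Bradley used in [18] concerns real variables, and Dehling [7] showed that α-mixing admits no such coupling in Hilbert space.

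Under the assumptions of Section 2, and for $\sqrt{\log n}\ll\log k\ll\log n$, we find that the critical rate over all Gaussian laws is $\exp(-c\log^2j)$. It is faster than every arithmetic rate and far slower than a geometric one. It remains sufficient for all larger $k=o(n)$. For polynomial $k$ and regularly decaying eigenvalues, an arithmetic rate is enough.

Section 2 gives the estimate and the assumptions, and Section 3 the results. Section 4 contains the auxiliary lemmas and Section 5 the main proofs. We close with examples and the case that remains open.

## 2 Method and Assumptions

Let $(X_i,Y_i)$ be identically distributed as $(X,Y)$, with values in $\mathrm E\times\mathbb R$, where E is an infinite-dimensional separable Hilbert space. Write $\mu$ for the law of $X$, and put $m(x):=\mathrm E[Y|X=x]$, $e:=Y-m(X)$ and $e_i:=Y_i-m(X_i)$. The estimate is

$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK(\|x-X_i\|/H_{n,k})}{\sum_{i=1}^nK(\|x-X_i\|/H_{n,k})},$$

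where $H_{n,k}$ is the $k$th smallest of the distances $\|x-X_i\|$, and $0/0:=0$. We call the forecast *consistent* if $\hat m_n(X_{n+1})-m(X_{n+1})\to0$ in probability.

The following conditions hold throughout.

(G) The law $\mu$ is Gaussian, with an injective covariance operator whose eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$. After a translation its mean is zero. We write $x_j$ for the coordinates of $x$ in the eigenbasis.

(K) The kernel vanishes outside $[0,1]$, is non-increasing on $[0,1]$, and $K(1)>0$.

(M) The function $m$ is continuous, and $\sup_x\mathrm E[|e|^r\,|X=x]<\infty$ for every $r$.

Let $\alpha(j)$ and $\rho(j)$ be the strong mixing and maximal correlation coefficients of the sequence $(X_i,Y_i)$ at lag $j$. Recall that $4\alpha(j)\le\rho(j)$. Our first theorem uses two further conditions.

(L) For some $c>0$, $\alpha(j)=\mathcal O(\exp(-c\log^2j))$.

(B′) We have $k/n\to0$, and there are positive integers $l_n=o(k)$ with $n^r\alpha(l_n)\to0$ for every $r$.

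Under (L), the second part of (B′) holds if $\log k/\sqrt{\log n}\to\infty$. Under geometric mixing it holds if $k/\log n\to\infty$, which is the condition of [6] for independent data.

The last theorem uses Conditions (A) and (B) of [18] and a condition on the spectrum.

(A) For some $b>1$, $\alpha(j)=\mathcal O(j^{-b})$.

(B) For some $\gamma\in(0,1)$, $k\sim n^\gamma$.

(R) There are $s>1$ and $C$ such that $j^s\lambda_j\le Ci^s\lambda_i$ for all $i\le j$.

## 3 Consistency of the Forecast and the Critical Mixing Rate

**Theorem 3.1.** *Under (G), (K), (M), (L) and (B′), the forecast is consistent.*

**Theorem 3.2.** *Assume (K). Let $0<a(j)\le1$ with $\log(1/a(j))=o(\log^2j)$, and let $k\to\infty$ with $k=n^{o(1)}$. Then there is a stationary sequence satisfying (G) and (M) such that*

- *$\rho(j)\le a(j)$ for all $j\ge1$;*
- *$Y_t$ is a fair sign independent of $(X_s)_{s\le t}$ and $(Y_s)_{s<t}$ jointly, so that $m\equiv0$;*
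- *$\hat m_n(x)\to0$ in probability for every $x\in\mathrm E$;*
- *along a deterministic sequence $n_\ell\to\infty$, almost surely $\hat m_{n_\ell}(X_{n_\ell+1})=1$ for all large $\ell$.*

Together, the two theorems give the threshold.

**Corollary 3.3.** *Assume (K), $\log k/\sqrt{\log n}\to\infty$ and $k=n^{o(1)}$. Let $0\le c_j\to c\in[0,\infty]$. The forecast is consistent for all sequences satisfying (G), (M) and $\alpha(j)\le\exp(-c_j\log^2j)$ if and only if $c>0$.*

**Theorem 3.4.** *Under (G), (K), (M), (R), (A) and (B) with $b>1/\gamma-1$, the forecast is consistent.*

Neither positive result needs an assumption on the joint law of two curves, such as (D1) or (D2) of [18].

## 4 Technical Tools

**Lemma 4.1** (Dehling and Philipp [8], Lemma 2.2). *Let $U,V$ take values in a separable Hilbert space, and let their σ-algebras have mixing coefficient $\alpha$. Then*

$$|\mathrm E\langle U,V\rangle-\langle\mathrm EU,\mathrm EV\rangle|\le\min\{10\alpha\|U\|_\infty\|V\|_\infty,\ 15\alpha^{1/2}\|U\|_4\|V\|_4\}.$$

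For a function $\kappa(x,z)$, let $\|\kappa\|_*$ be the infimum of $\sup\|\phi\|\cdot\sup\|\psi\|$ over all measurable Hilbert space factorisations $\kappa(x,z)=\langle\phi(x),\psi(z)\rangle$. Direct sums and tensor products show that this norm is subadditive and submultiplicative.

Let $X^*\sim\mu$ be independent of the data. If $Z$ and the real variable $g$ depend only on the observations up to time $n+1-j$, Lemma 4.1 gives

$$|\mathrm E[g\,\kappa(X_{n+1},Z)]-\mathrm E[g\,\kappa(X^*,Z)]|\le15\alpha(j)^{1/2}\|g\|_4\|\kappa\|_*.\tag{1}$$

By (G), the mass of a ball is continuous and strictly increasing in its radius. Let $B_q(x)$ be the closed ball with centre $x$ and mass $q$, and let $\kappa_q(x,y):=1\{y\in B_q(x)\}$. Put $p:=k/n$. For $g\in\{1,e^+,e^-\}$, with sample values $g_i$, define

$$S_n(g,t;x):=\frac1k\sum_{i=1}^ng_i\kappa_{tp}(x,X_i),\qquad\bar S_n(g,t;x):=\frac1p\mathrm E[g\,\kappa_{tp}(x,X)].$$

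**Lemma 4.2.** *Let $p\to0$, and let $\xi_n$ be either $X_{n+1}$ or a fixed point. Suppose that $S_n(g,t;\xi_n)-\bar S_n(g,t;\xi_n)\to0$ in probability for each $g$ and each $t>0$. Then $\hat m_n(\xi_n)-m(\xi_n)\to0$ in probability.*

*Proof.* Both functions are non-negative and non-decreasing in $t$. By (M), $\bar S_n$ is uniformly Lipschitz in $t$, and it vanishes at $0$. So the convergence is uniform on $[0,2]$.

Since $\bar S_n(1,2;x)=2$, the k-NN ball lies in $B_{2p}(\xi_n)$ with probability tending to one. Since $\bar S_n$ is the same for $e^+$ and $e^-$, the sums of the $e_i$ over all smaller concentric balls are uniformly $o_P(k)$. By (K) and summation by parts, the kernel-weighted sum of the $e_i$ is $o_P(k)$, while the weights add up to at least $kK(1)$.

The remaining error is at most the oscillation of $m$ on $B_{2p}(\xi_n)$. This oscillation tends to zero for every centre, and the law of $\xi_n$ does not depend on $n$. □

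We next measure the distance from a sphere in suitable units. Let $q\le1/4$ and $N:=\log(1/q)$, and let $t(x)$ be the squared radius of $B_q(x)$. Gaussian measures are log-concave [2], so $t\mapsto\log\mu\{y:\|x-y\|^2\le t\}$ is concave. Let $\theta(x)>0$ be its right derivative at $t(x)$, and put

$$u(x,y):=\theta(x)\big(\|x-y\|^2-t(x)\big),\qquad\Theta:=\sup_x\theta(x),\qquad\vartheta_j:=\Theta\lambda_j.$$

Then $\kappa_q=1\{u\le0\}$, and concavity gives

$$\mu\{y:u(x,y)\le v\}\le qe^v\qquad(v\in\mathbb R).\tag{2}$$

**Lemma 4.3.** *With an absolute constant $C$, and for every $J$,*

$$\sum_j\min\{\vartheta_j^2,1\}\le CN,\qquad\sum_{j\le J}\log(1+\vartheta_j)\le4N+2J.$$

*Moreover, $\log(1+\Theta)=o(N)$ as $q\to0$.*

*Proof.* Fix $x$ and write $\theta=\theta(x)$. Then

$$\Lambda(z):=\log\int e^{-zu}\mu(dy)=z\theta t(x)-\frac12\sum_j\log(1+2z\theta\lambda_j)-\sum_j\frac{z\theta x_j^2}{1+2z\theta\lambda_j}.$$

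We have $\Lambda(0)=0$ and $\Lambda(1/4)\ge-N$. By (2), $\Lambda(1/2)\le\log(2\sqrt q)\le0$. Hence $\Lambda(0)-2\Lambda(1/4)+\Lambda(1/2)\le2N$. The last sum is concave in $z$, so it can be dropped from this inequality. Taking the supremum over $x$, we obtain

$$\sum_j\log\Big(1+\frac{\vartheta_j^2}{4(1+\vartheta_j)}\Big)\le4N.$$

Each term is at least a constant times $\min\{\vartheta_j^2,1\}$, and at least $\log((1+\vartheta_j)/4)$. This proves both bounds. The second gives $\limsup\log(1+\Theta)/N\le4/J$ for every fixed $J$. □

For a given $J$ we split $u=u'+u''$, where

$$u'':=\frac{\theta(x)}\Theta V,\qquad V:=\Theta\sum_{j>J}\big((x_j-y_j)^2-2\lambda_j\big).$$

The function $u'(x,\cdot)$ is a linear combination of $1,y_1,\dots,y_J$ and $\sum_{j\le J}y_j^2$. Under $\mu\otimes\mu$, the variable $V$ is a weighted sum of independent centred $\chi^2$ variables. Bernstein's inequality gives, for $r\ge1$,

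$$\|V\|_r\le C\Big(\sqrt r\,\Big(\sum_{j>J}\vartheta_j^2\Big)^{1/2}+r\vartheta_{J+1}\Big).\tag{3}$$

The next lemma is the source of the rate (L). Smoothing an indicator and then truncating its Taylor series is a device from the theory of bounded independence, see [9]. We combine it with an exponential weight, because the error must be small relative to $q$.

**Lemma 4.4.** *Fix $\varepsilon\in(0,1)$. For all small $q$ there are functions $\kappa^-\le\kappa_q\le\kappa^+$ such that*

(a) *the $L^2(\mu)$ norm of $x\mapsto\int(\kappa^+-\kappa^-)(x,y)\,\mu(dy)$ is at most $C\varepsilon q$, with $C$ absolute;*

(b) *$\|\kappa^\pm\|_{L^4(\mu\otimes\mu)}\le q^{-\mathcal O(1)}$;*

(c) *$\|\kappa^\pm\|_*\le\exp(o(N^2))$.*

*Proof.* Let $\omega$ equal $1$ on $(-\infty,0]$ and $0$ on $[\varepsilon,\infty)$, and be linear in between. By (2), $\kappa_q\le\omega(u)\le\kappa_{qe^\varepsilon}$. It suffices to enclose $\omega(u)$ between functions with properties (a)–(c). We then use the upper function at level $q$ and the lower one at level $qe^{-\varepsilon}$.

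*Step 1: polynomials.* Put $w(v):=e^v\omega(v)$ and

$$h(v):=\frac{\sin^2v}{v^2}+\frac{\sin^2(v-1)}{(v-1)^2}\asymp\frac1{1+v^2}.$$

Let $w_\delta$ be the convolution of $w$ with the probability density proportional to $(\sin(v/\delta)/v)^4$. As $\delta\to0$, $w_\delta\to w$ uniformly, and $w_\delta(v)=\mathcal O(|v|^{-3})$ uniformly in $\delta\le1$. So we may fix $\delta$ with $|w_\delta-w|\le\varepsilon h$.

Define $\varphi^\pm(v):=e^{-v}(w_\delta(v)\pm\varepsilon h(v))$. The functions $w_\delta$ and $h$ have bounded, compactly supported Fourier transforms. Hence the $j$th derivatives of $\varphi^\pm$ are bounded by $A^{j+1}e^{-v}$, for some $A=A(\varepsilon)\ge1$.

For even $r$, let $T^\pm$ be the Taylor polynomials of $\varphi^\pm$ at $0$ of degree $r-1$. Put $A_1:=e^2A^2$ and $D(v):=(A_1v/r)^r$. Then $|\varphi^\pm-T^\pm|\le D$ for $|v|\le r$, and $|T^\pm|+1\le D$ for $|v|>r$. Therefore $P^\pm:=T^\pm\pm D$ satisfy, on all of $\mathbb R$,

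$$0\le\pm(P^\pm-\omega)\le2\varepsilon e^{-v}h+2D,\qquad|P^\pm|\le Ce^r+2D.\tag{4}$$

*Step 2: localisation.* Let $\beta\in(0,1/2)$, let $r$ be the least even integer above $N/\beta^2$, and let $J:=\#\{j:\vartheta_j>\beta\}$. By Lemma 4.3 and (3), $J=\mathcal O(N)$ and $\|V\|_{4r}\le C_1\beta r$, with $C_1$ absolute. Put $L:=2eC_1\beta r$. We fix $\beta$ so small that $A_1(L+1+C_1\beta r)\le r/e$ for all small $q$.

Let $G:=\{x:\|x\|\le N\}$, so that $\mu(G^c)\le e^{-c'N^2}$ for small $q$. On $G$ we have $t(x)\le4N^2$. On $G\times G$, the supremum norms and the norms $\|\cdot\|_*$ of $u,u',u''$ are therefore at most

$$B:=C(1+\Theta)N^2=e^{o(N)}.$$

The functions $u'(x,\cdot)$ lie in a space of dimension $J+2$. By the volume bound for nets, there is $\hat u$ with $|\hat u-u'|\le1$ on $G\times G$ such that $\hat u(x,\cdot)$ ranges over at most $(3B)^{J+2}$ functions. On $G\times G$ define

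$$\kappa^\pm:=1\{|\hat u|\le L\}P^\pm(u)+1\{\hat u<-L\}\pm(2u''/L)^r.$$

Elsewhere put $\kappa^+:=1$ and $\kappa^-:=0$. If $|\hat u|>L$ and $\omega(u)\ne1\{\hat u<-L\}$, then $|u''|\ge L-2\ge L/2$. Together with (4), this shows that $\kappa^-\le\omega(u)\le\kappa^+$.

*Step 3: estimates.* By the choice of $L$ and $\beta$, both $(2u''/L)^r$ and $1\{|\hat u|\le L\}D(u)$ have $L^4$ norm at most $e^{-r}\le q^4$. By (2), for every $x$,

$$\int e^{-u}h(u)\,\mu(dy)\le C\sum_{j\in\mathbb Z}\frac{e^{-j}\,qe^j}{1+j^2}\le Cq.$$

Now (4) gives (a) and (b). The two indicators involving $\hat u$ have $\|\cdot\|_*\le(3B)^{J+2}$, since $\phi(x)$ may be taken as the unit vector that labels $\hat u(x,\cdot)$. Consequently

$$\|\kappa^\pm\|_*\le(C_\varepsilon B)^{J+r+2}=\exp(\mathcal O(N)\,o(N)).\qquad□$$

For Theorem 3.4 we adapt the first passage argument of Hoffmann-Jørgensen [13].

**Lemma 4.5.** *Assume (A) and (B) with $b>1/\gamma-1$. Let $\mathcal F_n$ be a finite family of Hilbert-valued functions of $(X,Y)$ with $\log|\mathcal F_n|=o(\log^2n)$. Suppose that, uniformly in $f\in\mathcal F_n$, $\|f\|\le n^{o(1)}$ and $\mathrm P(f\ne0)\le n^{\gamma-1+o(1)}$. Then, for some $\eta>0$,*

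$$\max_{f\in\mathcal F_n}\Big\|\sum_{i=1}^n\big(f(X_i,Y_i)-\mathrm Ef\big)\Big\|=o_P(n^{\gamma-\eta}).$$

*Proof.* After scaling, $\|f\|\le1/2$. Let $O_f(i,j)$ be the largest norm of a centred sum over a subinterval of $(i,j]\cap[1,n]$. By Lemma 4.1, the covariances at lag $j$ are at most $\min\{n^{\gamma-1+o(1)},10\alpha(j)\}$. Summing them and decomposing intervals dyadically gives

$$\mathrm EO_f(0,n)^2\le n^{\gamma+(1-\gamma)/b+o(1)}.$$

Choose $\lambda<\gamma$ with $2\lambda>\gamma+(1-\gamma)/b$ and $\lambda(b+1)>1$, and put $l:=\lceil n^\lambda\rceil$. For some $c'>0$ and large $n$,

$$\pi_n:=\max_f\mathrm P(O_f(0,n)\ge2l)+10\lceil n/l\rceil\alpha(l)\le n^{-c'}.$$

Put $Q:=\lfloor\frac12(\gamma-\lambda)\log_2n\rfloor$ and $\chi:=(|\mathcal F_n|+1)^{-1/Q}=n^{-o(1)}$. Define

$$h_s:=(2^{s+2}-2)l,\qquad M_s:=\#\{f:O_f(0,n)\ge h_s\},\qquad T_s:=\chi^s|\mathcal F_n|.$$

For fixed $s$ and $1\le j\le\lceil n/l\rceil$, consider the Euclidean vectors with coordinates

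$$U_j(f):=1\{O_f(0,(j-1)l)<h_s\le O_f(0,jl)\},\qquad V_j(f):=1\{O_f((j+1)l,n)\ge h_s\}.$$

Since $O_f$ is subadditive and $h_{s+1}=2h_s+2l$, we have $M_{s+1}\le\sum_j\langle U_j,V_j\rangle$.

Replace $U_j$ by $0$ if $\sum_{i\le j}\|U_i\|^2>T_s$, and $V_j$ by $0$ if $\|V_j\|^2>T_s$. Nothing changes on $\{M_s\le T_s\}$. The modified vectors satisfy $\sum_j\|U_j\|^2\le T_s$, so Lemma 4.1 yields $\mathrm E\sum_j\langle U_j,V_j\rangle\le\pi_nT_s$. By Markov's inequality,

$$\mathrm P(M_s\le T_s,\ M_{s+1}>T_{s+1})\le\pi_n/\chi.$$

As $M_0\le T_0$ and $T_Q<1$, we get $\mathrm P(M_Q\ge1)\le Q\pi_n/\chi\to0$. Finally, $h_Q=\mathcal O(n^{(\gamma+\lambda)/2})$. □

The last two lemmas serve the counterexample. Hiding a direction by matching moments is an idea of Diakonikolas, Kane and Stewart [10]. Let $\sigma_d$ be the law of one coordinate of a uniform unit vector in $\mathbb R^d$.

**Lemma 4.6.** *Let $D$ be large, $D/2\le d\le D$, let $M\ge6$ be even, and let $2\sqrt{M/D}\le\tau\le1/3$. Put $\pi:=(\sqrt{M/D}/(20\tau))^M$. There is a probability law $\nu_d\le2\sigma_d+\pi\delta_\tau$ with $\nu_d\{\tau\}=\pi$ and the following property. A rotation invariant pair of unit vectors in $\mathbb R^d$ whose inner product has law $\nu_d$ has maximal correlation at most $(3\tau)^M$.*

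*Proof.* Put $s:=\sqrt{M/D}$. On $[-s,s]$ the density of $\sigma_d$ is at least $\sqrt De^{-M}/5$. The Legendre polynomials satisfy $|L_j|\le1$ on $[-1,1]$ and $|L_j(z)|\le(2z)^j$ for $z\ge1$. Expanding a polynomial $P$ of degree at most $M$ on $[-s,s]$, we find

$$|P(\tau)|\le(M+1)^2(2\tau/s)^M\frac1{2s}\int_{-s}^s|P|\le\pi^{-1}\|P\|_{L^1(\sigma_d)}.$$

By the Hahn–Banach theorem there is $\psi$ with $|\psi|\le1$ and $\int P\psi\,d\sigma_d=\pi P(\tau)$ for all such $P$. The law $\nu_d:=(1-\psi)\sigma_d+\pi\delta_\tau$ has the same moments as $\sigma_d$ up to order $M$.

By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, the conditional expectation operator of the pair acts on spherical harmonics of degree $r$ with eigenvalue

$$\mathrm E\big(Z+i\sqrt{1-Z^2}\,U\big)^r,$$

where $Z\sim\nu_d$ and $U\sim\sigma_{d-1}$ are independent. For $1\le r\le M$ it vanishes, as it does for $\sigma_d$. For $r>M$ it is bounded by $\mathrm E(|Z|+|U|)^M$, because the bracket has modulus at most one. Finally, $\|U\|_M\le\sqrt{M/(d-1)}\le\tau$ and $\|Z\|_M\le2\tau$. □

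To impose many such couplings at once, we prescribe partial correlations, as in Joe [14]. For $a<b$, let $z_{ab}$ be the inner product of the normalised components of $v_a$ and $v_b$ orthogonal to $v_{a+1},\dots,v_{b-1}$. Part (c) below is in the spirit of Peyre [19].

**Lemma 4.7.** *In the setting of Lemma 4.6, let $W\le D/2$. For each pair $a<b\le a+W$ choose $\nu_{ab}\in\{\sigma_d,\nu_d\}$, where $d=D-(b-a-1)$. There is a rotation invariant sequence $(v_a)_{a\in\mathbb Z}$ of unit vectors in $\mathbb R^D$ such that*

(a) *the law of any segment depends only on the choices within that segment;*

(b) *for $b-a\le W$, $z_{ab}$ has law $\nu_{ab}$ and is independent of $(v_{a+1},\dots,v_b)$; if $b-a>W$ or $\nu_{ab}=\sigma_d$, then $v_a$ and $v_b$ are independent given the vectors between them;*

(c) *for every $c$, the maximal correlation of $(v_a)_{a\le c}$ and $(v_b)_{b>c}$ is at most $W^2(3\tau)^M$.*

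*Proof.* We construct the laws of segments by induction on their length, gluing the laws on $[a,b-1]$ and $[a+1,b]$ given the vectors in between. For $b-a>W$ we glue independently.

Let $b-a\le W$. By rotation invariance, the normalised orthogonal component of $v_a$ is conditionally uniform and independent of the projection of $v_a$. The same holds for $v_b$. Couple the two normalised components invariantly, with inner product of law $\nu_{ab}$, and take this pair and the two projections independent. This preserves both given laws and rotation invariance. Since $|z_{ab}|<1$, any $W+1$ consecutive vectors are linearly independent. Kolmogorov's extension theorem gives (a) and (b).

Let $E_{a,b}$ denote conditional expectation given $v_a,\dots,v_b$, with $E_{c+1,c}=\mathrm E$. By Lemma 4.6,

$$\|E_{a,b-1}E_{a+1,b}-E_{a+1,b-1}\|\le\delta_{ab}:=(3\tau)^M1\{b-a\le W\}.$$

For $a\le c<b$, multiply on the right by $E_{c+1,b}$ and telescope in $a$. This gives

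$$\|E_{a,b-1}E_{c+1,b}-E_{c+1,b-1}\|\le\sum_{a'\le c}\delta_{a'b}.$$

Multiply on the left by $E_{a,c}$ and telescope in $b$. We obtain $\|E_{a,c}E_{c+1,b}-\mathrm E\|\le W^2(3\tau)^M$. Letting $a\to-\infty$ and $b\to\infty$ proves (c). □

## 5 Proofs

*Proof of Theorem 3.1.* We verify the hypothesis of Lemma 4.2. Fix $g$ and $t$, and put $q:=tp$, $L:=\lceil1/p\rceil=o(n)$ and $n':=n-L$.

*The last $L$ observations.* Let $i=n+1-j$ with $j\le L$, and put $q_j:=\max\{q,j^{-2}\}$. If $j$ exceeds some constant $j_0$ and $n$ is large, Lemma 4.4 at level $q_j$ gives a majorant of $\kappa_q$ with $\|\kappa^+\|_*\le\exp(\frac c4\log^2j)$. By (1), (L) and (M),

$$\mathrm E[g_i\kappa_q(X_{n+1},X_i)]\le Cq_j+C\exp(-\tfrac c4\log^2j)\le Cq_j.$$

These observations contribute $\mathcal O(j_0+1+Lq)/k\to0$ to the expectation of $S_n$.

*The earlier observations.* Take $\kappa^\pm$ from Lemma 4.4 at level $q$. Put

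$$f(x):=\mathrm E[g\kappa_q(x,X)]\le Cq,\qquad f^\pm(x):=\mathrm E[g\kappa^\pm(x,X)].$$

Then $\|f^\pm-f\|_{L^2(\mu)}\le C\varepsilon q$. By (L) and Lemma 4.4(c), the error in (1) at lag $L$ is $o(q^2)$ for $\kappa^\pm$ and for products of two such functions. Thus, uniformly in $i\le n'$,

$$\mathrm E[g_i\kappa_q(X_{n+1},X_i)f(X_{n+1})]\ge\int ff^-d\mu-o(q^2),\qquad\mathrm E[g_i^2\kappa_q(X_{n+1},X_i)]\le Cq.\tag{5}$$

Now let $i,i'\le n'$ with $|i-i'|\ge l_n$. We majorise $\kappa_q$ by $\kappa^+$, apply (1), and then apply Lemma 4.1 conditionally on $X^*$. By Lemma 4.4(b),

$$\mathrm E[g_ig_{i'}\kappa_q(X_{n+1},X_i)\kappa_q(X_{n+1},X_{i'})]\le\int(f^+)^2d\mu+\alpha(l_n)^{1/2}q^{-\mathcal O(1)}+o(q^2).$$

The middle term is $o(q^2)$ by (B′). There are at most $2nl_n$ other pairs. Each contributes at most $Cq$, by (5) and the Cauchy–Schwarz inequality. Therefore

$$\mathrm E\Big(\frac1k\sum_{i\le n'}\big(g_i\kappa_q(X_{n+1},X_i)-f(X_{n+1})\big)\Big)^2\le\frac{n'^2}{k^2}\int\big((f^+)^2-2ff^-+f^2\big)d\mu+\frac{Cl_n}k+o(1).$$

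The right side is at most $C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. As $\varepsilon$ is arbitrary and $n'/n\to1$, Lemma 4.2 applies. □

*Proof of Theorem 3.2.* After decreasing $a$, we may assume that it is non-increasing and that $a(j)\le j^{-2}$. Put

$$\varepsilon_n:=\sup_{j\ge n}\frac{\log(1/a(j))}{\log^2j}\to0.$$

Start with i.i.d. fair signs $(Y_t)_{t\in\mathbb Z}$ and one independent i.i.d. standard normal coordinate. We append further coordinates in stages.

Suppose that the process $(X_t',Y_t)$ built before stage $\ell$ is stationary, has the first two properties of the theorem, and is geometrically ρ-mixing. Suppose also that $X_t'$ is a non-degenerate Gaussian vector in $\mathbb R^{d_0}$. A variance $w=w_\ell>0$ is given, with $w_1=1$. We choose $n=n_\ell$ last, and all limits below refer to $n\to\infty$. Put

$$D:=\lceil n^{1/d_0}\rceil,\qquad W:=\lfloor D^{1/4}\rfloor,\qquad\tau:=100\sqrt{\log n/D}.$$

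Let $M$ be the least even integer above $\max\{6,4d_0\varepsilon_n\log n\}$. Since $M=o(\log n)$, the mass $\pi$ of Lemma 4.6 is $n^{-o(1)}$. For large $n$,

$$\delta:=W^2(3\tau)^M\le D^{-M/4}\le\exp(-\varepsilon_n\log^2n).\tag{6}$$

*The new coordinates.* Partition $\mathbb R^{d_0}$ into $Q:=\lceil2n/W\rceil$ cells of equal probability, so that the cells of squared diameter at most $w\tau/10$ carry probability $1-o(1)$. This is possible because the ball of radius $\log n$ is covered by $n^{1/4+o(1)}=o(Q)$ cubes of that diameter. Cut each cube into pieces of probability $1/Q$, and divide what is left over arbitrarily.

Condition on the whole old process. For each cell, list the times $\dots<t_a<t_{a+1}<\dots$ at which it is visited. Attach to these times the vectors of Lemma 4.7, independently for different cells. We choose $\nu_{ab}=\nu_d$ if $Y_{t_a}=1$ and $t_b-t_a\le n$, and $\nu_{ab}=\sigma_d$ otherwise.

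Write $v(t)$ for the vector at time $t$. Append the coordinates $\sqrt w\,R_tv(t)$, where the $DR_t^2$ are independent $\chi_D^2$ variables. The new block has conditional law $N(0,wI/D)$, so the marginal stays Gaussian. The new process is stationary. By Lemma 4.7(a), the conditional law of the new blocks up to time $t$ involves only $(X_s')_{s\le t}$ and $(Y_s)_{s<t}$. Hence the second property of the theorem is preserved.

*Mixing.* The maximal correlation of a family of independent pairs is the supremum over its members (Csáki–Fischer theorem, see [4]). By Lemma 4.7(c), the conditional maximal correlation of the new blocks across any time cut is therefore at most $\delta$. By Lemma 4.7(b), the new blocks are conditionally Markov of order $n$. Maximal correlations are submultiplicative along a Markov chain, so the conditional coefficient at lag $j$ is at most $\delta^r$, where $r=\lceil j/n\rceil$. Since $\log^2(rn)\le r\log^2n$ for large $n$, (6) gives $\delta^r\le a(rn)\le a(j)$.

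Let $F_1$ and $F_2$ be functions of the past and of the future at lag $j$, and let $\bar F_1,\bar F_2$ be their conditional means given the old process. By Lemma 4.7(a), these are functions of the old past and the old future. If $\rho'$ denotes the old coefficient, then

$$|\mathrm{Cov}(F_1,F_2)|\le\rho'(j)\sqrt{\mathrm{Var}\bar F_1\,\mathrm{Var}\bar F_2}+\delta^r\|F_1-\bar F_1\|_2\|F_2-\bar F_2\|_2.$$

By the Cauchy–Schwarz inequality, the new coefficient is at most $\max\{\rho'(j),\delta^r\}$. It is thus bounded by $a(j)$ and decays geometrically.

*The neighbours at time $n+1$.* Put $l:=\lfloor W/10\rfloor$. Call a cell bad if, during $[1,n-l]$, it has more than $0.8W$ visits, or fewer than $W/8$ visits with response $1$. By Chebyshev's inequality each cell is bad with probability $\mathcal O(1/W)$. So the cell of $X_{n+1}'$ is bad with probability at most $\mathcal O(1/W)+Q\rho'(l)\to0$.

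We may therefore assume that this cell is small, and has at most $W$ visits in $[1,n]$, at least $W/8$ of them with response $1$. Let $t_b=n+1$. By Lemma 4.7(b), the $z_{ab}$ are conditionally independent as $a$ varies. Since $\pi W/k\to\infty$, with probability tending to one at least $k$ of these visits have response $1$ and $z_{ab}=\tau$. Call them *marked*.

We use the standard bounds $\sigma_d\{|z|>y\}\le2e^{-dy^2/2}$ and $\mathrm P(|R_t^2-1|>y)\le2e^{-Dy^2/8}$ for $y<1$. With probability tending to one, they give all of the following.

- $|R_t^2-1|\le\tau/10$ for $1\le t\le n+1$.
- $|\langle v(i),v(n+1)\rangle|\le\tau/10$ for all $1\le i\le n$ in other cells.
- Among the visits to our cell in $[1,n+1]$, all $|z_{aa'}|\le\tau$, and $|z_{ab}|\le\tau/10$ whenever $Y_{t_a}=-1$.

Fix such a visit $a<b$. The projection of $v_b$ on the span of $v_{a+1},\dots,v_{b-1}$ has squared length $1-\prod_{a<j<b}(1-z_{jb}^2)\le W\tau^2$. The same bound holds for $v_a$. Hence

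$$|\langle v_a,v_b\rangle-z_{ab}|\le2W\tau^2=o(\tau).$$

Consider squared distances from the observation at time $n+1$, in the coordinates built so far. Every marked observation has squared distance at most $w(2-1.6\tau)$, the diameter of the cell included. Every observation with response $-1$ has squared distance at least $w(2-0.5\tau)$. Choose $n_\ell>\ell$ so large that these two statements, with at least $k$ marked observations, hold with probability at least $1-2^{-\ell}$.

*Passing to the limit.* Put $w_{\ell+1}:=2^{-\ell-3}w_\ell\tau_\ell/n_\ell$ and continue. The variances are summable, so $X_t$ is a Gaussian vector in the space of square summable sequences, and (G) holds. Stationarity and the first two properties pass to the limit.

By Markov's inequality, with probability at least $1-2^{-\ell}$ the later stages add less than $w_\ell\tau_\ell$ to each of the $n_\ell$ squared distances. The k-NN ball then contains only responses $1$. The Borel–Cantelli lemma gives the last property.

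Finally, for fixed $x$,

$$\mathrm{Var}\,S_n(g,t;x)\le\frac tk\Big(1+2\sum_j\rho(j)\Big)\to0.$$

Lemma 4.2 gives the third property. □

*Proof of Theorem 3.4.* Fix $g$, $t$ and $\varepsilon\in(0,1/3)$. Put $q:=tp$, so that $N\asymp\log n$. By Lemma 4.3 and (R), $\vartheta_j\le C(N/j)^s$ for $j\ge CN$. Take $J:=\lceil N^\zeta\rceil$ with $2s/(2s-1)<\zeta<2$. Then

$$\varsigma_n^2:=\sum_{j>J}\vartheta_j^2\to0,\qquad\sum_{j>J}\vartheta_j=o(N).$$

By Gaussian concentration there are positive integers $R=o(N)$, with $R\ge\sum_{j>J}\vartheta_j$, such that

$$G:=\Big\{y:\ \|y\|\le N,\ \ |y_j|\le N\sqrt{\lambda_j}\ \ (j\le J),\ \ \Theta\sum_{j>J}y_j^2\le R\Big\}$$

satisfies $\mu(G^c)=o(1/n)$. On $G\times G$ we have $|u''|\le4R$ and $\|u''\|_*\le6R$.

Expand $u'(x,\cdot)$ in the functions $1$, $\sum_{j\le J}y_j^2$ and $y_j/\sqrt{\lambda_j}$. For $x\in G$, the first two coefficients are $\mathcal O(\Theta N^2)$, and the others are at most $2N\vartheta_j$ in modulus. Round them to multiples of $\varepsilon/((J+2)N^2)$. This gives $\hat u$ with $|\hat u-u'|\le\varepsilon$ on $G\times G$. By Lemma 4.3, the number of functions $\hat u(x,\cdot)$ is $\exp(\mathcal O(J\log N))=\exp(o(N^2))$.

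Put $C_v(x):=\{y\in G:\hat u(x,y)\le v\}$ and

$$\Delta(x,y):=\sum_{v=1}^{4R+1}1_{C_v(x)}(y)\Big(\frac{u''(x,y)}{\varepsilon v}\Big)^{2v}.$$

On $G\times G$ we claim that

$$\kappa_q-\Delta\le1_{C_{2\varepsilon}}\le\kappa_{qe^{4\varepsilon}}+\Delta.\tag{7}$$

Indeed, if $u\le0$ and $\hat u>2\varepsilon$, then $v:=\lceil\hat u\rceil\le4R+1$ and $|u''|\ge\hat u-\varepsilon\ge\varepsilon v$. If $\hat u\le2\varepsilon$ and $u>4\varepsilon$, then $u''>\varepsilon$. In both cases $\Delta\ge1$, and (2) completes the proof of (7).

Let $G_0$ consist of those $x\in G$ with $\mu\{y:|V|\le1\}\ge1/2$. By (3), $\mu(G_0)\to1$. For fixed $x$, the variables $u'$ and $V$ are independent under $\mu$. For $x\in G_0$, (2) therefore gives

$$\mu(C_v(x))\le\mu\{u'\le v+1\}\le2qe^{v+2}.$$

Using independence again, and (3),

$$\int_{G_0}\int\Delta\,d\mu\,d\mu\le\sum_{v\ge1}2qe^{v+2}(C\varsigma_n/\varepsilon)^{2v}=o(q).\tag{8}$$

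On $G\times G$, factorise $(u''/(\varepsilon v))^{2v}=\langle\phi_v(x),\psi_v(y)\rangle$ with $\|\phi_v\|\le1$ and

$$\|\psi_v\|\le2(6R/(\varepsilon v))^{2v}\le2e^{12R/\varepsilon}=n^{o(1)}.$$

By (M), we may truncate $g$ at a level $T_n=n^{o(1)}$, $T_n\ge1$, with $n\mathrm E[g1\{g>T_n\}]\to0$. Apply Lemma 4.5 to the functions $g1_{C_{2\varepsilon}(x)}$ and $g1_{C_v(x)}\psi_v$, for $x\in G_0$ and $v\le4R+1$. The sample sums of $g1_{C_{2\varepsilon}(x)}$ and of $g\Delta(x,\cdot)$ then differ from their means by $o_P(k)$, uniformly in $x\in G_0$.

We may thus substitute $x=X_{n+1}$. By (7), (8) and (M),

$$S_n(g,t;X_{n+1})\le\bar S_n(g,te^{4\varepsilon};X_{n+1})+o_P(1),$$
$$S_n(g,te^{4\varepsilon};X_{n+1})\ge\bar S_n(g,t;X_{n+1})-o_P(1).$$

Here $t$ and $\varepsilon$ are arbitrary, and $\bar S_n$ is uniformly Lipschitz in $t$. So Lemma 4.2 applies. □

## 6 Applications and Related Results

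**Applications**

In $L^2[0,1]$, fractional Brownian motion with Hurst index $H$ has $\lambda_j\asymp j^{-2H-1}$ (Bronski [5]). So (R) holds for every $H\in(0,1)$. It also holds for the Brownian bridge and for geometrically decaying eigenvalues.

Consider the stationary autoregression $X_{t+1}=\phi X_t+B_{t+1}$, with $0<|\phi|<1$ and independent Brownian motions $B_t$. Its coordinates are independent scalar Gaussian autoregressions, so its maximal correlation at lag $j$ is $|\phi|^j$. It is not β-mixing: the empirical correlation of the standardised coordinates of $X_0$ and $X_j$ tends to $\phi^j$, so their joint law is singular to the product law. Let $Y_t=\Phi(X_{t+1})$ with $\Phi$ bounded and continuous. By Theorem 3.1, the forecast is consistent as soon as $k/n\to0$ and $k/\log n\to\infty$.

**Related Results**

Our convergence statements are in probability, whereas those of [18] at a fixed curve are almost complete. We have also not treated their kernels of type (b), which vanish at $1$.

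The counterexample has eigenvalues of high multiplicity, and it needs $k$ to be smaller than the dimension of a block. It therefore violates both (R) and (B). We do not know whether (R) can be dropped from Theorem 3.4. For polynomial $k$ and an arbitrary spectrum, we have shown that (L) is sufficient, but not that it is necessary.

## References

[1] Berbee, H. *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts 112, Amsterdam, 1979.

[2] Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik 12* (1974).

[3] Bouka, S. Spatial functional k-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921 (2026).

[4] Bradley, R. C. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys 2* (2005).

[5] Bronski, J. C. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. *Journal of Theoretical Probability 16* (2003).

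[6] Burba, F., Ferraty, F., and Vieu, P. k-Nearest Neighbour method in functional nonparametric regression. *Journal of Nonparametric Statistics 21* (2009).

[7] Dehling, H. A note on a theorem of Berkes and Philipp. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 62* (1983).

[8] Dehling, H., and Philipp, W. Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability 10* (1982).

[9] Diakonikolas, I., Kane, D. M., and Nelson, J. Bounded independence fools degree-2 threshold functions. *Proceedings of FOCS* (2010).

[10] Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS* (2017).

[11] Ferraty, F., and Vieu, P. *Nonparametric Functional Data Analysis.* Springer, New York, 2006.

[12] Gao, Y., Hou, Y., and Lin, Z. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343 (2026).

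[13] Hoffmann-Jørgensen, J. Sums of independent Banach space valued random variables. *Studia Mathematica 52* (1974).

[14] Joe, H. Generating random correlation matrices based on partial correlations. *Journal of Multivariate Analysis 97* (2006).

[15] Kudraszow, N. L., and Vieu, P. Uniform consistency of kNN regressors for functional variables. *Statistics & Probability Letters 83* (2013).

[16] Lian, H. Convergence of nonparametric functional regression estimates with functional responses. arXiv:1111.6230 (2011).

[17] Ling, N., Meng, S., and Vieu, P. Uniform consistency rate of kNN regression estimation for functional time series data. *Journal of Nonparametric Statistics 31* (2019).

[18] Müller, S., and Dippon, J. k-NN kernel estimate for nonparametric functional regression in time series analysis. Preprint 2011/014, Fachbereich Mathematik, Universität Stuttgart.

[19] Peyre, R. Tensorizing maximal correlations. arXiv:1004.1602 (2010).
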